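# The Best Penalty Exponent for Least-Squares $l^q$-Regularized Regression With Non-Identical and Dependent Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The known optimal learning rates for least squares with the penalty $\lambda\|f\|_K^q$ do not depend on $q\ge1$. We show that this independence fails for smooth targets and for slowly mixing samples, and we find the best exponent. The samples are $\beta$-mixing with polynomial rate $\gamma$, their marginals converge exponentially in the dual of a Hölder space, and the target has source exponent $r\in[1/2,1]$. For every $q\ge1$ we determine the worst-case learning rate with the best a priori choice of $\lambda$, up to logarithms. The upper bounds hold under a capacity condition, and the matching lower bounds hold for Sobolev kernels. For $r>1/2$, the mean square error decays fastest at the single exponent $q^*=2+(2r+1)(1-\gamma)_+/(2r\gamma)$, whatever the capacity. If moreover $\gamma<1$, the penalty $\|f\|_K^2+\|f\|_K^{2/\gamma}$ beats every power and is optimal among convex increasing functions of the norm.

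**INDEX TERMS** Penalty exponent, $\beta$-mixing, drift error, blocking technique, learning rate, lower bound.

## I. INTRODUCTION

This paper asks which exponent should be used in $l^q$-regularized kernel regression. Let $(X,d)$ be a compact metric space, $Y=[-M,M]$, and $\rho$ a probability measure on $X\times Y$ with marginal $\rho_X$. The target is the regression function $f_\rho(x)=\int_Yy\,d\rho(y|x)$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_X}$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\|K_x\|_K$. Given samples $z_i=(x_i,y_i)$, the algorithm is

$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad 1\le q<\infty.\tag{1}$$

The parameter $\lambda>0$ is chosen a priori: it may depend on $m$ and on the model constants, but not on the sample. We denote truncation to $[-M,M]$ by $\pi_M$.

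For independent and identically distributed (i.i.d.) samples, Caponnetto and De Vito [2] proved optimal rates for $q=2$. Mendelson and Neeman [3] showed that subquadratic penalties can be used. Steinwart, Hush and Scovel [4] then obtained optimal rates for $\pi_M(f_{z,\lambda})$ that are the same for all $q\ge1$, under an approximation condition corresponding to source exponents $r\le1/2$. Audiffren and Kadri [5] pointed out that all $q>1$ share one regularization path, although they define different algorithms. There are also signs that the form of the penalty matters. Suzuki and Sugiyama [6] obtained better upper bounds for smooth targets by adding squared norms to a multiple kernel penalty. Ma, Pathak and Wainwright [7] showed that a norm constraint can be suboptimal under covariate shift.

For dependent samples, Feng [8] analyzed (1) under exponential $\alpha$-mixing. Sun and Lin [9] gave mixing conditions under which $q=2$ nearly retains its i.i.d. rate. Deb and Mukherjee [10] and Ziemann *et al.* [11] studied when empirical risk minimization retains i.i.d. rates. Guo and Ye [1] gave upper bounds for $1\le q\le2$ in the following setting, which we adopt.

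*Definition 1:* Let $\beta(k)$ be the supremum over $j$ of the total variation distance between the joint law of $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+k}$ and the product of their laws. The process is polynomially $\beta$-mixing if, for some $\beta_0,\gamma>0$,

$$\beta(k)\le\beta_0k^{-\gamma},\qquad k\ge1.\tag{2}$$

Each $y_i$ has conditional law $\rho(\cdot|x_i)$ given $x_i$, while the law $\rho_X^{(i)}$ of $x_i$ may vary. As in [1], [12], we fix $0<s\le1$ and $0<\alpha<1$ and require

$$\Big|\int g\,d\rho_X^{(i)}-\int g\,d\rho_X\Big|\le C_0\alpha^i\|g\|_{C^s(X)},\qquad g\in C^s(X).\tag{3}$$

Here $\|g\|_{C^s}$ is the sum of the supremum norm and the Hölder seminorm of order $s$.

Our goal is the exact learning exponent of (1) as a function of $q$. We know of no earlier result in which this exponent depends on $q$ in the convex range. Section II states the results and the error decomposition. Section III proves upper and lower error bounds, Section IV derives the rates, and Section V discusses their scope.

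## II. MAIN RESULTS AND ERROR DECOMPOSITION

We use the assumptions of [1]. The kernel satisfies

$$\|K_x-K_{x'}\|_K\le\kappa_sd(x,x')^s.\tag{4}$$

The covering numbers of the unit ball $B_1$ of $\mathcal H_K$, in $L^2$ of any empirical measure, satisfy

$$\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}\quad(\epsilon>0),\qquad 0<p<2.\tag{5}$$

With $L_Kg=\int K_xg(x)\,d\rho_X(x)$, the measure $\rho$ satisfies

$$\|\rho(\cdot|x)-\rho(\cdot|x')\|_{(C^s(Y))^*}\le C_\rho d(x,x')^s,\tag{6}$$

$$f_\rho=L_K^rg_\rho\ \text{ in }L^2_{\rho_X},\qquad\|g_\rho\|_\rho\le R,\qquad 1/2\le r\le1.\tag{7}$$

Fix $K$ and all the positive constants above. Let $\mathcal M$ be the class of measures $\rho$ and processes satisfying (2), (3), (6) and (7), and put

$$\mathcal R_m(q,\lambda)=\sup_{\mathcal M}\mathbb E\|f_{z,\lambda}-f_\rho\|_\rho^2.$$

We call $K$ a *Sobolev kernel* if $X=[0,1]^n$ and $\mathcal H_K=H^{n/p}(X)$ with equivalent norms, where $n/p>1+n/2$. Such a space embeds compactly into the continuously differentiable functions and satisfies (4) and (5), see [13]. Every $p\in(0,2)$ occurs for large enough $n$.

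Positive constants $c,C$ depend only on $K$, $q$ and the constants of $\mathcal M$, and $m$ is always assumed to exceed such a constant. We write $A\asymp B$ for $cB\le A\le CB$, and $A\lesssim B$ for $A\le C(\log m)^CB$. Define

$$\theta_0=\min\Big\{\frac2{2+p},\frac\gamma{1+\gamma}\Big\},\qquad\nu=\min\Big\{1,\max\Big\{\frac p2,\frac1\gamma\Big\}\Big\},$$

$$\theta_1(q)=\frac{\theta_0}{1-\frac{2r-1}{2r}\cdot\frac\nu{1+\nu}\cdot\min\{\frac q2,\frac2q\}},\qquad
\theta_2(q)=\begin{cases}\dfrac{2rq\gamma}{4r+q},&q\le2,\\[2mm]\dfrac{rq\gamma}{rq+1},&q\ge2.\end{cases}$$

**Theorem 1:** For each $q\ge1$ there is a choice $\lambda=\lambda(m)$ with the following property. For $0<\delta<1$, $m\ge m_0(\delta)$ and every member of $\mathcal M$, with confidence $1-\delta$,

$$\|\pi_M(f_{z,\lambda})-f_\rho\|_\rho^2\le\|f_{z,\lambda}-f_\rho\|_\rho^2\lesssim\delta^{-3/(1+\gamma)}m^{-\theta_1(q)}.$$

If $K$ is a Sobolev kernel, then for every $\lambda>0$ some member of $\mathcal M$ has $\|\pi_M(f_{z,\lambda})-f_\rho\|_\rho^2\ge cm^{-\theta_1(q)}$ with probability at least $c$.

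The exponent in [1] for $r\ge1/2$ is $\min\{\frac q{1+q},\frac{2\zeta q}{(2+p)q+2p},\zeta\}$ with $\zeta<\frac\gamma{1+\gamma}$. It is strictly smaller than $\theta_0$, and $\theta_0\le\theta_1(q)$.

When $\gamma\ge2/p$, our examples for Theorem 1 are i.i.d., and $\theta_1(2)=4r/(4r+p)$ is the optimal exponent of [2]. So the independence of $q$ found in [4] ends at $r=1/2$: for smoother targets, only $q=2$ is uniformly optimal. In mean square, dependence can move the optimum away from $2$.

**Theorem 2:** Let $\theta(q)=\min\{\theta_1(q),\theta_2(q)\}$. Then

$$\inf_{\lambda>0}\mathcal R_m(q,\lambda)\lesssim m^{-\theta(q)},$$

and for Sobolev kernels the infimum is at least $cm^{-\theta(q)}$. If $r>1/2$, the function $\theta$ has the unique maximizer

$$q^*=2+\frac{(2r+1)(1-\gamma)_+}{2r\gamma}.\tag{8}$$

For example, if $r=1$ and $\gamma=3/5$, the exponents for $q=1,2,3,4$ are $\frac6{25},\frac25,\frac9{20},\frac37$, and the cubic penalty is best. At $r=1/2$ the exponent is $\min\{\frac2{2+p},\frac\gamma{1+\gamma},\frac{q\gamma}{q+2}\}$, which can still depend on $q$.

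**Theorem 3:** Let $\gamma<1$. If the penalty in (1) is replaced by $\lambda(\|f\|_K^2+\|f\|_K^{2/\gamma})$ with a suitable $\lambda=\lambda(m)$, the worst-case mean square error is $\lesssim m^{-2r\gamma/(2r+\gamma)}$.

For Sobolev kernels, every deterministic penalty $\Omega_m(\|f\|_K)$, with $\Omega_m:[0,\infty)\to[0,\infty)$ convex and strictly increasing, has worst-case mean square error at least $cm^{-2r\gamma/(2r+\gamma)}$. The constant $c$ does not depend on $\Omega_m$.

For $\gamma<1$ and $r>1/2$ we have $q^*<2/\gamma$. Hence $\theta(q^*)=2r\gamma/(2r+2/q^*)$ is strictly smaller than the exponent in Theorem 3.

We now decompose the error. Put $\omega=2r-1$ and

$$\tau=m^{-\theta_0},\quad V(t)=\tau^{1+\nu}t^{-\nu},\quad a=\frac{1+\omega}{1+\omega(1-q/2)_+},\quad b=\frac{1+\nu}{1+\nu(1-2/q)_+}.$$

Then $1\le a\le2r$, $1\le b\le1+2/q$ and $m^{-\gamma}\le\tau^{1+\gamma}$. Moreover, $\tau^{1+\nu}$ equals $1/m$ if $\gamma\ge1$, and $m^{-2\gamma/(1+\gamma)}$ if $\gamma<1$. For a logarithmic factor $\Lambda$ and $\Lambda\tau\le\lambda\le1$, we shall prove

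$$\mathcal R_m(q,\lambda)\lesssim\lambda^a+\lambda(\tau/\lambda)^b+m^{-\gamma}\lambda^{-2/q}.\tag{9}$$

The three terms are the approximation error, the sample error, and the cost of a rare event on which the whole sample is uninformative. We shall also show that each is attained.

Let $T=\int K_x\otimes K_x\,d\rho_X$ and $\hat T=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$ act on $\mathcal H_K$. Then $\|g\|_\rho^2=\langle Tg,g\rangle$, and we set $\|g\|_m^2=\langle\hat Tg,g\rangle$. Condition (7) says that $f_\rho$ agrees $\rho_X$-almost everywhere with some $f_*=T^{\omega/2}g_*$, where $\|g_*\|_K\le R$. Write

$$f=f_{z,\lambda},\qquad h=f-f_*,\qquad\varepsilon_i=y_i-f_*(x_i),\qquad\xi=\frac1m\sum_{i=1}^m\varepsilon_iK_{x_i}.$$

Note that $|\varepsilon_i|\le C$. Comparing $f$ with $f_*$ in (1) gives

$$\|h\|_m^2+\lambda\|f\|_K^q\le2\langle\xi,h\rangle+\lambda\|f_*\|_K^q.\tag{10}$$

If $f\ne0$ or $q\ge2$, differentiating (1) gives

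$$\hat Th+\mu f=\xi,\qquad\mu=\tfrac q2\lambda\|f\|_K^{q-2}.\tag{11}$$

Hölder's inequality in an eigenbasis of $T$ gives

$$|\langle f_*,h\rangle|\le R\|h\|_\rho^\omega\|h\|_K^{1-\omega}.\tag{12}$$

Equation (11) explains the results. The algorithm is ridge regression with the random parameter $\mu$, so targets of small norm are smoothed too much if $q<2$ and too little if $q>2$. On an uninformative sample, however, the only protection is $\|f\|_K\le(M^2/\lambda)^{1/q}$, which favors large $q$.

## III. ESTIMATES FOR THE ERROR BOUNDS

### A. ESTIMATES FOR THE DRIFT ERROR AND THE SAMPLE ERROR

We use three published facts.

- *Blocking* [14]. The joint law of $k$ blocks separated by gaps of length $\ell$ is within total variation distance $(k-1)\beta(\ell)$ of the product of their laws.
- *Coupling* [15]. For $i<j$, on an enlarged probability space, there is a copy $z_j'$ of $z_j$ that is independent of $z_i$ and satisfies $\mathbb P(z_j'\ne z_j)\le\beta(j-i)$.
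- *Bernstein's inequality* [16]. Take independent centered vectors in a separable Hilbert space, with norms at most $B$ and total variance at most $W$. Their sum has norm at most $2\sqrt{Wt}+2Bt$ with probability at least $1-2e^{-t}$.

**Lemma 1:** There is an integer $i_0\le C\log m$ such that, for $i>i_0$,

$$\|\mathbb E\,K_{x_i}\otimes K_{x_i}-T\|\le\tau,\qquad\|\mathbb E\,\varepsilon_iK_{x_i}\|_K\le\tau.\tag{13}$$

For such $i$, every event $D$, $0<\phi\le1$ and $t\ge\tau$,

$$\mathbb E\big[1_D\|(\phi T+t)^{-1/2}K_{x_i}\|_K^2\big]\le C\phi^{-1}(\mathbb P(D)/t)^\nu.\tag{14}$$

*Proof:* By (4), $\|g\|_{C^s}\le C\|g\|_K$ and $\|g^2\|_{C^s}\le C\|g\|_K^2$. By (6), $\|f_\rho\|_{C^s}\le C$. Apply (3) to $g^2$ and to $|f_\rho-f_*|$, whose $\rho_X$-integral is zero. Both quantities in (13) are then at most $C\alpha^i$, which proves (13).

For a probability measure $Q$ on $X$, let $s_j(Q)$ be the decreasing eigenvalues of $T_Q=\int K_x\otimes K_x\,dQ$. If $Q$ is empirical and $s_j>0$, the image of $B_1$ in $L^2_Q$ contains a $j$-dimensional ball of radius $\sqrt{s_j}$. Covering it at half that radius takes at least $2^j$ balls, so (5) gives $s_j(Q)\le Cj^{-2/p}$. This extends to every $Q$ by the law of large numbers for Hilbert–Schmidt operators.

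The operator $T_D=\mathbb E[1_DK_{x_i}\otimes K_{x_i}]$ has the form $\mathbb P(D)T_Q$. By (13), $\phi T_D+t\preceq2(\phi T+t)$. Hence the left side of (14) is at most

$$2\operatorname{tr}\big((\phi T_D+t)^{-1}T_D\big)\le\frac2\phi\sum_j\min\{1,C\mathbb P(D)t^{-1}j^{-2/p}\}.$$

Finally, $\sum_j\min\{1,xj^{-2/p}\}\le C\min\{x,x^{p/2}\}\le Cx^\nu$, because $p/2\le\nu\le1$. ■

For an interval $I$ of indices, let $\xi_I$ and $\hat T_I$ be the sums defining $\xi$ and $\hat T$ restricted to $I$, still divided by $m$. Put

$$N_I(g)^2=\langle\hat T_Ig,g\rangle+\tau\|g\|_K^2,\qquad N(g)^2=\|g\|_m^2+\tau\|g\|_K^2.$$

Let $L=C\log^2m$ with $C$ large. Call $I$ *regular* if, for all $g\in\mathcal H_K$,

$$\sqrt{|I|/m}\,\|g\|_\rho\le LN_I(g),\qquad|\langle\xi_I,g\rangle|\le L\tau^{\frac{1+\nu}2}N_I(g)^{1-\nu}\|g\|_K^\nu.\tag{15}$$

Regularity depends only on the samples in $I$.

**Lemma 2:** With probability at least $1/2$, all intervals in $(i_0,m]$ are regular.

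*Proof:* Cut $(i_0,m]$ into blocks of length $\ell=\lceil Cm^{1/(1+\gamma)}\rceil$, the last possibly shorter. Choose $C$ so that $\lceil m/\ell\rceil\beta(\ell)\le1/4$.

Fix $I$ and a grid point $t\in\{2^j\tau:j\ge0\}\cap[\tau,\kappa^2+\tau]$. Put $\phi=|I|/m$ and $S=(\phi T+t)^{-1/2}$. Let $U_i$ denote either $\varepsilon_iSK_{x_i}$ or the Hilbert–Schmidt operator $S(K_{x_i}\otimes K_{x_i})$. In both cases $\|U_i\|\le C\|SK_{x_i}\|_K\le Ct^{-1/2}$.

We bound covariances by coupling, in the spirit of [17]. Let $D=\{z_j'\ne z_j\}$, and compute $U_j'$ from $z_j'$. The Cauchy–Schwarz inequality and (14), which also holds for the copy, give

$$|\mathbb E\langle U_i,U_j\rangle-\langle\mathbb EU_i,\mathbb EU_j\rangle|=|\mathbb E\,1_D\langle U_i,U_j-U_j'\rangle|\le C\phi^{-1}(\beta(j-i)/t)^\nu.$$

Split $\frac1m\sum_{i\in I}(U_i-\mathbb EU_i)$ into its block sums. Their variances add up to at most

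$$\frac C{mt^\nu}\Big(1+\sum_{1\le k<\ell}k^{-\gamma\nu}\Big)\le CV(t)\log m.$$

Here we used $\gamma\nu\ge1$ if $\gamma\ge1$, and $\ell^{1-\gamma}/m\le C\tau^2$ if $\gamma<1$. Each block sum has norm at most $C\ell/(m\sqrt t)\le C\tau/\sqrt t\le C\sqrt{V(t)}$.

Apply blocking once to the odd blocks and once to the even blocks, at a total cost of $1/4$ in probability. Then use Bernstein's inequality and a union bound over the $O(m^2\log m)$ pairs $(I,t)$. By (13), the means contribute at most $2\tau/\sqrt t$. Thus, with probability at least $1/2$, all pairs satisfy

$$\|S\xi_I\|_K+\|S(\hat T_I-\phi T)\|\le L_0\sqrt{V(t)},\qquad L_0=C\log m.\tag{16}$$

Let $g\ne0$ and $H^2=\phi\|g\|_\rho^2+\tau\|g\|_K^2$. Taking $t=\tau$ in (16) gives

$$H^2\le N_I(g)^2+L_0\sqrt\tau\|g\|_KH\le N_I(g)^2+L_0N_I(g)H.$$

Hence $H\le(1+L_0)N_I(g)$, which is the first part of (15). Next choose the grid point with $t\le N_I(g)^2/\|g\|_K^2<2t$. The bound $|\langle\xi_I,g\rangle|\le L_0\sqrt{V(t)}(H^2+t\|g\|_K^2)^{1/2}$ gives the second part. ■

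To raise the confidence we use a stopping argument modeled on that of Hoffmann-Jørgensen [18]. Let $J=\lceil\gamma\log_2m\rceil$.

**Lemma 3:** Let $1\le\ell\le m$ be an integer. With probability at least $1-m^{-\gamma}-2\lceil m/\ell\rceil\beta(\ell)$, there are at most $J$ disjoint regular intervals that leave at most $i_0+2J\ell$ indices uncovered.

*Proof:* Cut $(i_0,m]$ into blocks of length $\ell$. Starting from the first block, append blocks until their union first fails to be regular, and call this a *break*. Keep the union without its last block. Discard that block and the next one, and restart. At the end of the sample, keep the current union.

Let $D_{k,j}$ be the event that the $k$th break occurs at block $j$. It depends only on the first $j$ blocks. A further break requires an irregular interval within blocks $j+2,j+3,\dots$, an event of probability at most $1/2$ by Lemma 2. So the probability $P_k$ of at least $k$ breaks satisfies $P_1\le1/2$ and

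$$P_{k+1}\le\sum_j\big(\tfrac12\mathbb P(D_{k,j})+\beta(\ell)\big)\le\tfrac12P_k+\lceil m/\ell\rceil\beta(\ell).$$

Therefore $P_J\le2^{-J}+2\lceil m/\ell\rceil\beta(\ell)$. With fewer than $J$ breaks, the retained intervals have the stated property. ■

**Proposition 1:** There are an event $G$ with $\mathbb P(G^c)\lesssim m^{-\gamma}$ and a random variable $w\in[\tau,2]$ with

$$\mathbb P(w>t)\le Cm^{-\gamma}t^{-1-\gamma},\qquad t\ge\tau,\tag{17}$$

such that, for all $g\in\mathcal H_K$ and $0\le\nu'\le\nu$,

$$\|g\|_\rho\lesssim N(g)\quad\text{on }G,\tag{18}$$

$$|\langle\xi,g\rangle|\lesssim\sqrt w\|g\|_m+\tau\|g\|_K,\tag{19}$$

$$|\langle\xi,g\rangle|+\tau\|g\|_K\lesssim w^{\frac{1+\nu'}2}N(g)^{1-\nu'}\|g\|_K^{\nu'}.\tag{20}$$

*Proof:* Let $G$ be the event of Lemma 3 with $\ell=\lfloor m/(8J)\rfloor$. On $G$ some regular interval has length at least $m/(2J)$, so (15) gives (18).

Let $w$ be the least $t\in\{2^j\tau:j\ge0\}$ for which at most $J$ disjoint regular intervals leave at most $i_0+2J\lceil mt\rceil$ indices uncovered. Every $t\ge1$ qualifies, and Lemma 3 gives (17). The number of uncovered indices is $\lesssim mw$. Bound their contribution both termwise and by the Cauchy–Schwarz inequality. Together with (15), this gives, for $g\neq0$,

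$$|\langle\xi,g\rangle|\lesssim\sqrt\tau N(g)\Big(\frac{\sqrt\tau\|g\|_K}{N(g)}\Big)^\nu+\min\{w\|g\|_K,\sqrt w\|g\|_m\}.$$

The ratio in parentheses is at most one, which proves (19). For the same reason, the first term is at least $\tau\|g\|_K$ and does not decrease when $\nu$ is replaced by $\nu'$. Bounding the minimum by the geometric mean with weights $\nu'$ and $1-\nu'$ proves (20). ■

The tail (17) has the form of the polynomial term in the Fuk–Nagaev inequality for mixing sums [19]. Integrating it and using $m^{-\gamma}\le\tau^{1+\gamma}$, we obtain, for each fixed $k>0$,

$$\mathbb Ew^k\lesssim\tau^k+m^{-\gamma}.\tag{21}$$

### B. UPPER ESTIMATES FOR THE TOTAL ERROR

**Proposition 2:** There is $\Lambda=C(\log m)^C\ge1$ such that, for $\Lambda\tau\le\lambda\le1$, on $G$,

$$\|h\|_\rho^2\lesssim\lambda^a+\lambda(w/\lambda)^b+\lambda(w/\lambda)^{1+2/q}.\tag{22}$$

*Proof:* Assume $h\ne0$. Write $A=\|h\|_K$, $N=N(h)$ and $F=\max\{1,\kappa^\omega R\}$, so that $\|f_*\|_K\le F$. By (18) it suffices to bound $N^2$.

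*Case 1: $A\ge3F$.* Here $\|f\|_K\ge2A/3$ and $\|f_*\|_K\le A/3$. By (10) and (19),

$$\|h\|_m^2+\lambda(A/3)^q\le L_1(\sqrt w\|h\|_m+\tau A),$$

where $L_1\ge1$ is a logarithmic factor independent of $\lambda$. Take $\Lambda=6L_1$. Since $A/3\le(A/3)^q$, the last term is absorbed on the left, and $\|h\|_m^2+\lambda A^q\lesssim w$. In particular $\lambda\lesssim w$. Hence

$$N^2\lesssim w+\lambda(w/\lambda)^{2/q}\lesssim\lambda(w/\lambda)^{1+2/q}.$$

In the remaining cases $A<3F$, so $\tau A^2\le C\tau A$. Suppose that a number $\mu'>0$ satisfies

$$\|h\|_m^2+\mu'A^2\le|\langle\xi,h\rangle|+2\mu'|\langle f_*,h\rangle|.\tag{23}$$

Put $B^2=N^2+\mu'A^2$. Then (12), (18), (20) and $A\le B/\sqrt{\mu'}$ give

$$B^2\lesssim w^{\frac{1+\nu}2}B^{1-\nu}A^\nu+(\mu')^rB,\tag{24}$$

and consequently

$$N^2\lesssim w^{1+\nu}(\mu')^{-\nu}+(\mu')^{2r}.\tag{25}$$

*Case 2: $A<3F$ and $q\ge2$.* Let $\mu_*=\frac q2\lambda\|f_*\|_K^{q-2}$ and $\mu'=(\mu+\mu_*)/2$. We have

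$$\langle\mu f-\mu_*f_*,h\rangle=\mu'A^2+\tfrac12(\mu-\mu_*)(\|f\|_K^2-\|f_*\|_K^2)\ge\mu'A^2.$$

So pairing (11) with $h$ gives (23). Also $c\lambda A^{q-2}\le\mu'\le C\lambda$, whence $A^q\le CB^2/\lambda$. Now (24) yields

$$B^2\lesssim w^{\frac{1+\nu}2}B^{1-\nu}(B^2/\lambda)^{\nu/q}+\lambda^rB.$$

Solving for $B$ gives $B^2\lesssim\lambda(w/\lambda)^b+\lambda^{2r}$, and here $a=2r$.

*Case 3: $A<3F$ and $q<2$.* Here $b=1+\nu$. We may assume $N^2>\lambda^a$. Put $t=N^{1/r}$, so that $t>\lambda^{a/(2r)}\ge\lambda$.

Suppose first that $\|f\|_K>t^{\omega/2}$. Then (11) gives (23) with $\mu'=\mu$. Since $\|f\|_K\le4F$,

$$c\lambda\le\mu\le\lambda t^{-\omega(1-q/2)}\le\lambda^{a/(2r)},$$

and (25) proves the claim.

Suppose next that $\|f\|_K\le t^{\omega/2}$. By (12) and (18),

$$A^2=\langle f,h\rangle-\langle f_*,h\rangle\lesssim t^{\omega/2}A+t^{r\omega}A^{1-\omega}.$$

Thus $A\lesssim t^{\omega/2}=Nt^{-1/2}\le N\lambda^{-1/2}$. It also follows that $\|f_*\|_K^q\lesssim t^{\omega q/2}=N^{2-2/a}$. Now (10) and (20) give

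$$N^2\lesssim w^{\frac{1+\nu}2}\lambda^{-\nu/2}N+\lambda N^{2-2/a}.$$

Therefore $N^2\lesssim\lambda(w/\lambda)^b+\lambda^a$. ■

### C. LOWER ESTIMATES FOR THE TOTAL ERROR

In this subsection $K$ is a Sobolev kernel. All examples have identical marginals, so (3) holds. Put $u=(0,\dots,0)$ and $v=(1,0,\dots,0)$, and let $c_0>0$ be a small constant. We first describe three ingredients.

*Finite designs.* Let $\rho_X=\sum_l\rho_l\delta_{v_l}$ have finite support, and let $f_*\in\mathcal H_0=\operatorname{span}\{K_{v_l}\}$. Then $f\in\mathcal H_0$ by the representer theorem. The operator $T$ is invertible on $\mathcal H_0$. Since arbitrary values can be interpolated at the $v_l$,

$$\Big\|T^{-1/2}\sum_lc_lK_{v_l}\Big\|_K^2=\sup_{0\ne g\in\mathcal H_0}\frac{(\sum_lc_lg(v_l))^2}{\|g\|_\rho^2}=\sum_l\frac{c_l^2}{\rho_l}.\tag{26}$$

Call a sample *balanced* if each $v_l$ has empirical frequency at most $C\rho_l$. In that case $\hat T\preceq CT$, so $\|T^{-1/2}\hat Th\|_K\le C\|h\|_\rho$. Whenever (11) holds, this implies

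$$\big|\,\|T^{-1/2}\xi\|_K-\mu\|T^{-1/2}f\|_K\big|\le C\|h\|_\rho.\tag{27}$$

For $0<\sigma\le1$ let $Q_\sigma=(1-\frac\sigma2)\delta_u+\frac\sigma2\delta_v$. For this design, $T$ has trace $\asymp1$ and determinant $\asymp\sigma$ on $\mathcal H_0$. So it has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $\asymp1$ and $\asymp\sigma$.

*Binary labels.* These are labels $y=\pm M$ with conditional mean $f_*(x)$. If $\|f_*\|_K$ is small, then $|f_*|\le M/2$ and (6) holds. For independent noises $\varepsilon_j$ of this kind and fixed vectors $g_j$,

$$\mathbb P\Big(\big\|\textstyle\sum_j\varepsilon_jg_j\big\|^2\ge c\sum_j\|g_j\|^2\Big)\ge c.\tag{28}$$

Indeed, the norm has second moment at least $c\sum_j\|g_j\|^2$ and fourth moment at most $C(\sum_j\|g_j\|^2)^2$, so the Paley–Zygmund inequality applies.

*Frozen blocks.* Long constant stretches are a classical source of slowly mixing examples, see [19]. Given $0<\eta\le\sigma$, take independent blocks of length $\ell=\lceil\eta^{-1/\gamma}\rceil$, and let $c_1=\min\{1/4,\beta_0/3\}$. With probability $c_1\eta$ a block is *frozen*: it repeats a single pair $(v,y)$ with a binary label. Otherwise it consists of independent pairs with binary labels and input law $(Q_\sigma-c_1\eta\delta_v)/(1-c_1\eta)$.

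Each input has law $Q_\sigma$, and $\beta(k)=0$ for $k\ge\ell$. For $k<\ell$, at most one block meets both the past and the future. Their joint law is therefore within $c_1\eta$ of a product law, and hence within $3c_1\eta$ of the product of its own marginals. Since $\eta\le k^{-\gamma}$, condition (2) holds.

**Proposition 3:** Let $\lambda>0$, let $\lambda'$ be the point of $[\tau,1]$ nearest to $\lambda$, and put $\Delta=\lambda'(\tau/\lambda')^b$. For some member of $\mathcal M$, with probability at least $c$,

$$\|\pi_M(f)-f_\rho\|_\rho^2\ge c\big(\min\{\lambda,1\}^a+\Delta\big).$$

*Proof:* We first bound $\|h\|_\rho$ from below and treat the truncation last.

*Step 1: the approximation error.* Let $\sigma=\min\{\lambda,1\}^{a/(2r)}$. Take i.i.d. samples with design $Q_\sigma$ and

$$f_*=c_0(\sigma^{\omega/2}e_2+1_{\{q>2\}}e_1),\qquad\rho(\cdot|x)=(1-x^{(1)})\delta_{f_*(u)}+x^{(1)}\delta_{f_*(v)},$$

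where $x^{(1)}$ is the first coordinate. For small $c_0$, conditions (6) and (7) hold. We have $\xi=0$, and by Markov's inequality the sample is balanced with probability at least $1/2$.

If $\|h\|_K>c_0\sigma^{\omega/2}/4$, then $\|h\|_\rho\ge c\sigma^r$. Otherwise $\|f\|_K\asymp\|f_*\|_K$ and $\langle f,e_2\rangle\ge\frac34c_0\sigma^{\omega/2}$. On a balanced sample, (27) then gives

$$\|h\|_\rho\ge c\mu\sigma^{r-1}.\tag{29}$$

If $q>2$, then $\mu\asymp\lambda\ge\sigma$. If $q\le2$, then $\mu\asymp\lambda\sigma^{-\omega(1-q/2)}\ge\sigma$. In all cases $\|h\|_\rho^2\ge c\sigma^{2r}=c\min\{\lambda,1\}^a$.

This is enough unless $\min\{\lambda,1\}^a<\epsilon\Delta$, where $\epsilon$ is a small constant fixed in Step 3. Assume this inequality from now on. Since $\Delta\le\tau\le1$ and $a\le2$, it implies $\lambda\le\lambda'$ and $\lambda^2<\epsilon\Delta$.

*Step 2: a design with large noise.* Now put $\sigma=\lambda'(\tau/\lambda')^{b(1-2/q)_+}$. Then $\tau\le\sigma\le1$ and $V(\sigma)=\Delta\le\sigma$. We construct a finite design with $\rho_X(\{u\})\ge1/2$, all masses at least $c\Delta$, and $T\succeq c\sigma$ on $\mathcal H_0$. We use binary labels with $f_*=0$ or $f_*=c_0K_u$. Both targets satisfy (7), because (26) gives $\|T^{-1/2}K_u\|_K^2\le2$. We claim that, with probability at least $c$,

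$$\text{the sample is balanced and}\quad\|T^{-1/2}\xi\|_K^2\ge c\Delta.\tag{30}$$

Suppose $\gamma\ge2/p$, so that $\Delta=\sigma^{-p/2}/m$. Take a uniform grid of $k\asymp\sigma^{-p/2}$ points containing $u$. Let $\rho_X$ be the average of $\delta_u$ and the uniform law on the grid, and sample independently.

Scaled bump functions with disjoint supports interpolate any values $(c_l)$ with squared Sobolev norm at most $Ck^{2/p-1}\sum_lc_l^2$. Elements of $\mathcal H_0$ are the interpolants of least norm, so $T\succeq ck^{-2/p}\succeq c\sigma$. Moreover, $k^2/m\le Cm^{(p-2)/(p+2)}\to0$. Hence all masses are at least $c\Delta$. By Chebyshev's inequality, all frequencies lie in $[\rho_l/2,2\rho_l]$ with probability at least $1-8k^2/m$. Conditionally on such inputs, (26) and (28) give $\|T^{-1/2}\xi\|_K^2\ge ck/m$ with probability at least $c$. This is (30).

Suppose $\gamma<2/p$, so that $\tau^{1+1/\gamma}=1/m$. Use $Q_\sigma$ and frozen blocks, with $\eta=\sigma$ if $\gamma\ge1$ and $\eta=\tau$ if $\gamma<1$. The number of complete frozen blocks is binomial with mean $\asymp m\eta^{1+1/\gamma}\ge1$. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $c$.

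Condition on such a frozen pattern and on the inputs, and apply (28) to the coefficient of $K_v$ in $\xi$. Each frozen block contributes an independent noise with weight $\ell/m$. By (26), with probability at least $c$,

$$\|T^{-1/2}\xi\|_K^2\ge\frac c\sigma\cdot\frac{\ell^2}{m^2}\cdot m\eta^{1+1/\gamma}\ge\frac{c\,\eta^{1-1/\gamma}}{m\sigma}=cV(\sigma).$$

By Markov's inequality, the frequency of $v$ exceeds $C\sigma$ with probability at most $1/(2C)$. Taking $C$ large proves (30).

*Step 3: the sample error.* Assume (30). For $q\ge2$ take $f_*=0$ and put $t=\|h\|_\rho/\sqrt\Delta$. Since $T\succeq c\sigma$ and $(\Delta/\sigma)^{q/2}=\Delta/\lambda'$,

$$\mu\|T^{-1/2}f\|_K\le C\lambda\sigma^{-q/2}\|h\|_\rho^{q-1}\le C\sqrt\Delta\,t^{q-1}.$$

So (27) gives $c\le t+t^{q-1}$, and $t$ is bounded below by a positive constant.

For $q<2$ take $f_*=c_0K_u$, so that $\|f_*\|_\rho\ge c$. If $\|h\|_\rho\ge\|f_*\|_\rho/2$, we are done. Otherwise $\|f\|_K\ge c$, so $\mu\le C\lambda$. Since $\lambda\le\lambda'=\sigma$,

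$$\mu\|T^{-1/2}f\|_K\le C\lambda(1+\|h\|_\rho/\sigma)\le C\sqrt{\epsilon\Delta}+C\|h\|_\rho.$$

For small $\epsilon$, (27) gives $\|h\|_\rho^2\ge c\Delta$.

*Step 4: truncation.* In each example $|f_\rho|\le M/2$, and every atom has mass at least a constant times the lower bound obtained. If truncation changes $f$ at an atom, that atom alone contributes at least $M^2/4$ times its mass to the truncated error. Otherwise the truncated and untruncated errors are equal. ■

**Proposition 4:** For $0<\lambda\le1$, we have $\mathcal R_m(q,\lambda)\ge cm^{-\gamma}\lambda^{-2/q}$.

*Proof:* Let $t=C_1\lambda^{1/q}$ with $C_1$ large. If $t>1$, then $\lambda\ge c$ and Proposition 3 suffices. Otherwise let $\rho_X=\frac12dx+\frac14\delta_u+\frac14\delta_{tv}$, with binary labels of mean zero.

Let $z_1^\circ,\dots,z_m^\circ$ alternate between $(u,M)$ and $(tv,-M)$, and put $\eta=\min\{1/8,\beta_0/3\}m^{-\gamma}$. With probability $\eta$, set $z_i=z_i^\circ$ for all $i\le m$. Otherwise draw the $z_i$ independently from the probability measures $(\rho-\eta\delta_{z_i^\circ})/(1-\eta)$. Continue independently with law $\rho$ after time $m$. Every $z_i$ has law $\rho$, and the law of the process is within $\eta$ of a product law. So $\beta(k)\le3\eta$ for $k<m$ and $\beta(k)=0$ for $k\ge m$, which gives (2).

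On the exceptional sample, $g(x)=M(1-2x^{(1)}/t)$ fits exactly, and $\|g\|_K\le C/t$. For large $C_1$ we have $\lambda\|g\|_K^q\le M^2/12$. Hence $\|f\|_K\le C/t$, and $f$ has empirical error at most $M^2/12$. Each of the two points has frequency at least $1/3$, so $f(u)-f(tv)\ge M$. It follows that $\|\nabla f\|_\infty\ge M/t$.

By the compact embedding of $\mathcal H_K$ and Ehrling's lemma, for every $\epsilon>0$,

$$\|\nabla f\|_\infty\le\epsilon\|f\|_K+C_\epsilon\|f\|_{L^2(dx)}.$$

Taking $\epsilon$ small shows that $\|f\|_\rho^2\ge ct^{-2}$ on an event of probability $\eta$. Since $f_\rho=0$, this proves the claim. ■

## IV. ESTIMATES FOR THE LEARNING RATES

Put $\lambda_1=\tau^{b/(a+b-1)}\in[\tau,1]$ and $\lambda_2=m^{-\gamma/(a+2/q)}$. These values balance the first term of (9) against the second and the third, respectively. The identities

$$1-\frac1a=\frac{2r-1}{2r}\min\Big\{\frac q2,1\Big\},\qquad1-\frac1b=\frac\nu{1+\nu}\min\Big\{\frac2q,1\Big\}$$

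give $\lambda_1^a=m^{-\theta_1(q)}$ and $\lambda_2^a=m^{-\theta_2(q)}$.

*Proof of Theorem 1:* Take $\lambda=\Lambda\lambda_1$. By (17), $w\le C\delta^{-1/(1+\gamma)}\tau$ with confidence $1-\delta/2$. Also $\mathbb P(G^c)\le\delta/2$ for $m\ge m_0(\delta)$. Since $b\le1+2/q\le3$, Proposition 2 gives the upper bound.

For the lower bound use Proposition 3. If $\lambda\ge\lambda_1$, then $\min\{\lambda,1\}^a\ge\lambda_1^a$. If $\lambda<\lambda_1$, then $\lambda'\le\lambda_1$, so $\Delta\ge\lambda_1(\tau/\lambda_1)^b=\lambda_1^a$. ■

*Proof of Theorem 2:* We always have $\|h\|_\rho^2\le C\lambda^{-2/q}$ for $\lambda\le1$. So $G^c$ contributes $\lesssim m^{-\gamma}\lambda^{-2/q}$ to the expected error. For $k\in\{b,1+2/q\}$ and $\tau\le\lambda\le1$, (21) gives

$$\mathbb E\,\lambda(w/\lambda)^k\lesssim\lambda(\tau/\lambda)^b+m^{-\gamma}\lambda^{-2/q}.$$

With Proposition 2, this proves (9). The choice $\lambda=\Lambda\max\{\lambda_1,\lambda_2\}$ gives the upper bound.

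For Sobolev kernels, Theorem 1 gives $\mathcal R_m(q,\lambda)\ge c\lambda_1^a$ for all $\lambda$. We also have $\mathcal R_m(q,\lambda)\ge c\lambda_2^a$, by Proposition 3 if $\lambda\ge\lambda_2$ and by Proposition 4 otherwise. This is the lower bound.

Now let $r>1/2$. The function $\theta_1$ increases strictly on $[1,2]$ and decreases strictly on $[2,\infty)$, while $\theta_2$ increases strictly. If $\gamma\ge1$, then $\gamma\nu\ge1$, so

$$\theta_1(2)=\frac{2r}{2r+\nu}\le\frac{2r\gamma}{2r+1}=\theta_2(2).$$

The unique maximizer is then $2$. If $\gamma<1$ and $q\ge2$, then

$$\frac\gamma{\theta_1(q)}=(1+\gamma)\Big(1-\frac{2r-1}{2rq}\Big),\qquad\frac\gamma{\theta_2(q)}=1+\frac1{rq}.$$

These are equal exactly at the value $q^*>2$ in (8). For $q<q^*$ we have $\theta(q)\le\theta_2(q)<\theta(q^*)$, and for $q>q^*$ we have $\theta(q)\le\theta_1(q)<\theta(q^*)$. ■

*Proof of Theorem 3:* Put $\sigma=m^{-\gamma/(2r+\gamma)}\ge\tau$. The claimed rate is $\sigma^{2r}$.

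For the upper bound let $q=2/\gamma$ and $\lambda=\Lambda\sigma$. Case 1 of Proposition 2 is unchanged, because there the extra term $\lambda(\|f\|_K^2-\|f_*\|_K^2)$ is nonnegative. If $A<3F$, the equation $\hat Th+\mu f=\xi$ holds with $\mu=\lambda(1+\frac q2\|f\|_K^{q-2})\asymp\lambda$. Using (20) with $\nu'=\gamma$, we obtain (25) with $\gamma$ in place of $\nu$. Thus, on $G$,

$$\|h\|_\rho^2\lesssim\lambda^{2r}+w^{1+\gamma}\lambda^{-\gamma}.$$

Off $G$ we use $\|h\|_\rho^2\le C\lambda^{-\gamma}$. Since $\tau^{1+\gamma}=m^{-\gamma}$, (21) gives $\mathbb E\|h\|_\rho^2\lesssim\lambda^{2r}+(m\lambda)^{-\gamma}\lesssim\sigma^{2r}$.

For the lower bound, let $f$ be the estimator with penalty $\Omega_m$, and let $\lambda$ be the right derivative of $\Omega_m$ at $c_0/2$. The vector $2(\xi-\hat Th)$ is a subgradient of $\Omega_m(\|\cdot\|_K)$ at $f$. Monotonicity of the slopes of $\Omega_m$ has two consequences.

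- If $\|f\|_K>c_0/2$, then $\hat Th+\mu f=\xi$ with $\mu\ge\lambda/(2\|f\|_K)$.
- If $\|f\|_K\le c_0/2$, then $\|\xi-\hat Th\|_K\le\lambda/2$.

Let $\epsilon$ be a small constant, and suppose first that $\lambda\ge\epsilon\sigma$. Repeat Step 1 of Proposition 3 with the present $\sigma$ and $f_*=c_0(e_1+\sigma^{\omega/2}e_2)$. When $\|h\|_K\le c_0\sigma^{\omega/2}/4$, we have $\frac34c_0\le\|f\|_K\le2c_0$, so (29) holds with $\mu\ge c\sigma$. Hence $\|h\|_\rho^2\ge c\sigma^{2r}$ with probability at least $1/2$.

Suppose next that $\lambda<\epsilon\sigma$. Use $Q_\sigma$, $f_*=0$ and frozen blocks with $\eta=\sigma^{2r}$, so that $\ell=\lceil m\sigma\rceil$. The sample meets at most $1+1/\sigma$ blocks and contains at least $c/\sigma$ complete ones. So, with probability at least $c\sigma^{2r-1}$, exactly one of these blocks is frozen and it is complete.

Conditionally on this event, the frequency of $v$ has mean at most $C\sigma$. By (26), (28) and Markov's inequality, with conditional probability at least $c$ the sample is balanced and $\|T^{-1/2}\xi\|_K\ge c\sqrt\sigma$. On such a sample, $\|f\|_K>c_0/2$ implies $\|f\|_\rho^2\ge c\sigma$. If instead $\|f\|_K\le c_0/2$, then

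$$c\sqrt\sigma\le\|T^{-1/2}\xi\|_K\le C\|f\|_\rho+C\lambda/\sqrt\sigma,$$

which gives the same conclusion for small $\epsilon$. The expected error is therefore at least $c\sigma^{2r-1}\cdot\sigma=c\sigma^{2r}$. ■

## V. CONCLUSION AND FURTHER DISCUSSION

We have determined the worst-case learning exponent of algorithm (1) for all $q\ge1$, $\gamma>0$, $0<p<2$ and $1/2\le r\le1$. For $r>1/2$, the best exponent is $2$ at fixed confidence and is given by (8) in mean square. The exponential drift of the marginals has no effect on either rate.

The lower bounds are worst-case statements: the examples may depend on $m$ and $\lambda$, and the dependent ones need not be stationary. They concern a priori tuning. This restriction is natural, since by (11) a data-dependent $\lambda$ can convert one exponent $q>1$ into any other. Theorems 2 and 3 concern the untruncated estimator.

We have not determined the logarithmic factors or treated $r$ outside $[1/2,1]$. Proposition 4 uses the differentiability of the functions in $\mathcal H_K$, so the best mean square exponent for rougher kernels also remains open.
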